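# Federated Causal Discovery with log\* Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

When the clients of a federation undergo structural interventions, their local CPDAGs orient edges that observational data leave undirected. Baldo and Assaad collect these orientations in the Φ-CPDAG and treat the clients as given. We ask how many clients are needed. We first characterize the graphs that occur as Φ-CPDAGs and show that two interventional clients produce any of them. We then study a server that does not know the DAG and recruits clients according to the links they cut, without knowing which end of a link is the target. For every CPDAG, we determine the optimal number of clients up to an additive constant. On $d$ variables the worst case is $\log^* d\pm O(1)$, whereas perfect interventions with known targets require $\lceil\log_2 d\rceil$ experiments. With a fixed number $r$ of rounds, the worst case has the order of the $r$-fold logarithm of $d$. A deterministic polynomial-time algorithm based on Ramsey graphs attains these bounds, and randomization does not improve the worst-case $\log^*$ term.

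## 1 Introduction

Observational data determine a causal DAG only up to Markov equivalence, represented by a completed partially directed acyclic graph (CPDAG). In federated causal discovery, a server learns this graph from clients that keep their data (Mian et al., 2023). Baldo and Assaad (2025) let each client undergo an unknown intervention that removes any subset of the edges entering its targets. Such a removal can unshield a collider. The additional orientations make up the Φ-CPDAG, which is the target of their algorithm I-PERI. Chang and Taskin (2026) also exploit heterogeneity, by intersecting the causal orders compatible with several DAGs. In both works the environments are given.

The number of environments required is well understood for *perfect* interventions, which remove all edges entering known targets. If the largest undirected clique of the CPDAG has size $\omega$, then $\lceil\log_2\omega\rceil$ experiments suffice and are necessary in the worst case, adaptively or not (Eberhardt, 2008; Hauser and Bühlmann, 2014). Randomization brings the worst case on $d$ variables down to $\Theta(\log\log d)$ (Hu et al., 2014). Choo and Shiragur (2023) study limited rounds for interventions of bounded size. Interventions on individual edges are known from effect identification (Shpitser and Tchetgen Tchetgen, 2016), but we know of no corresponding count for them.

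The classical bounds do not settle the federated question. The server has less information, since it sees neither targets nor changes of distribution. On the other hand, its clients can differ in more ways, since they remove arbitrary sets of edges. We show that the second effect dominates as soon as the server can adapt.

We establish three results.

- We characterize the Φ-CPDAGs of a DAG. There is a finest one, and each is produced by two interventional clients.
- For every CPDAG, we determine up to an additive constant how many adaptively recruited clients are needed to learn the finest Φ-CPDAG. The answer is a difference of two $\log^*$ terms. Adding one perfect intervention recovers the whole DAG, so the classical $\lceil\log_2\omega\rceil$ becomes at most $\log^*\omega+O(1)$.
- For every CPDAG and every limit on the number of rounds, we determine the extra number of clients up to constants.

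Section 2 fixes the model, Section 3 states the results and the algorithm, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries & Problem Setup

**Causal graphs.** Let $G$ be a DAG on $d$ vertices, with parent sets $\mathrm{Pa}(v)$ and CPDAG $\mathcal C(G)$. A *link* $uv$ is an unordered pair of adjacent vertices. A *collider* is a pair of edges $u\to v\leftarrow w$. It is a *v-structure* if $u$ and $w$ are nonadjacent. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. We use the following standard facts.

- **(F1)** DAGs are Markov equivalent exactly when they have the same links and v-structures (Verma and Pearl, 1990), and exactly when they are connected by reversals of covered edges (Chickering, 1995).
- **(F2)** If $u\to v$ is directed in a CPDAG, then another directed edge of that CPDAG enters $u$ or $v$. This follows from strong protection (Andersson et al., 1997, Theorem 4.1).
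- **(F3)** The connected components of the undirected part of a CPDAG, called *components*, are chordal. All vertices of a component $\tau$ have the same parents $\mathrm{Pa}(\tau)$ in the CPDAG. The DAGs of the class arise by orienting each component separately, without cycles or v-structures. Any clique of $\tau$, in any order, can begin the topological order of $\tau$ (Andersson et al., 1997; Hauser and Bühlmann, 2014).
- **(F4)** A chordal graph of clique number at most $s$ has a vertex order in which each vertex has at most $s-1$ earlier neighbors. It therefore has a proper $s$-coloring. Both can be found in polynomial time.

**Interventions.** We describe a client by its *cut* $F$, the set of links that its intervention removes. Its DAG is $G-F$. Every set of links is an admissible cut, since an intervention may remove any subset of the edges entering a target. The cut is what a comparison of skeletons reveals about the intervention. It does not specify which end of a link was targeted.

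Following Baldo and Assaad, we assume that one client is observational and that client CPDAGs are exact. The observational client is never counted.

**Definition 2.1 (Φ-CPDAG; Baldo and Assaad, 2025).** For a family $\Phi$ of cuts, $\Phi(G)$ is obtained from $\mathcal C(G)$ by directing every edge that is directed in $\mathcal C(G-F)$ for some $F\in\Phi$.

Every direction in $\Phi(G)$ agrees with $G$.

**Ramsey graphs.** Logarithms have base 2.

- **(F5)** If $q\ge2$ and the pairs of a set of size at least $q^{qt}$ are colored with $q$ colors, then some $t$-subset has all its pairs of one color (see Graham et al., 1990).
- **(F6)** There is a constant $a>1$ such that, for all large $s$, a graph $R_s$ on $\{1,\dots,s\}$ with clique number and independence number at most $(\log s)^a$ can be constructed in polynomial time (Li, 2023, Corollary 1.9).

Random graphs could replace (F6) if running time were not a concern.

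For $x\ge1$, put $L_0(x)=x$, $L_{j+1}(x)=\max\{1,\log L_j(x)\}$, and $L_\infty(x)=1$. Let $\log^*x$ be the least $j$ with $L_j(x)=1$, and let $\log^*0=0$.

## 3 The Number of Clients in Federated Causal Discovery

A link cut between two parents of a vertex exposes a v-structure. A client is therefore informative when its cut is irregular on every large clique, and Ramsey graphs are irregular in exactly this sense. Conversely, Ramsey's theorem finds a clique of logarithmic size on which any given cut is uniform, and the order of that clique can remain hidden. Each client thus takes one logarithm of the clique size. Before making this precise, we determine what can be learned at all.

### 3.1 The Finest Φ-CPDAG

**Theorem 3.1 (Characterization of Φ-CPDAGs).** *A set $D$ of edges of $G$ is the set of directed edges of some $\Phi(G)$ if and only if*

1. *$D$ contains the directed edges of $\mathcal C(G)$, and*
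2. *for every $u\to v$ in $D$, another edge of $D$ enters $u$ or $v$.*

*In that case two cuts suffice, and they can be computed from $D$ and the skeleton. One cut does not always suffice.*

The construction 2-colors covered edges, an idea that Choo et al. (2022) use to verify a DAG with perfect interventions.

**Definition 3.2.** Let $D^*$ consist of the edges $u\to v$ for which $v$, or an ancestor of $v$, has at least two parents. Let $\Phi^*(G)$ be the skeleton of $G$ with exactly these edges directed.

**Corollary 3.3.** *$\Phi^*(G)$ is a Φ-CPDAG of $G$, and it contains the directed edges of all the others. Its undirected links form a forest. Given the skeleton, $\Phi^*(G)$ and the set of colliders of $G$ determine each other in polynomial time.*

### 3.2 Client Complexity

The two cuts of Theorem 3.1 depend on the unknown orientation. We now count the clients needed without that knowledge.

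**Definition 3.4 (Strategy).** An *$r$-round strategy*, for $r\in\{1,2,\dots,\infty\}$, starts from $C=\mathcal C(G)$. In each of at most $r$ rounds it names some cuts, recruits one client per cut, and receives the Φ-CPDAG of all clients so far. It must finally output $\Phi^*(G)$. Let $N_r(C)$ be the least number of clients with which a deterministic strategy succeeds for every $G$ with CPDAG $C$.

Our lower bounds also hold in a more generous *extended model*. There the server sees each client's CPDAG, and it may combine each cut with a perfect intervention on a vertex set of its choice.

For a component $\tau$ of $C$, let $\omega_\tau$ be its clique number and let $p_\tau=|\mathrm{Pa}(\tau)|$. Define

$$
\lambda(C)=\max_\tau\big(\log^*\omega_\tau-\log^*p_\tau\big),
\qquad
\beta_r(C)=\max_\tau\frac{L_r(\omega_\tau)}{p_\tau+1}.
$$

Some component has no parents, so $\lambda\ge0$, $\beta_r\ge1$ and $\beta_\infty=1$.

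**Theorem 3.5 (Optimal number of clients).** *There is an absolute constant $\kappa$ such that, for every CPDAG $C$ and every $r$,*

$$
\lambda(C)+\tfrac1{16}\beta_r(C)-14\;\le\;N_r(C)\;\le\;\lambda(C)+\kappa\,\beta_r(C).
$$

*In particular, $N_\infty(C)=\lambda(C)\pm O(1)$. The upper bound is attained in deterministic polynomial time, and the lower bound holds in the extended model.*

The complete graph has $\lambda=\log^*d$ and $\beta_r=L_r(d)$, and no CPDAG on $d$ vertices has larger values. This gives the worst cases stated in the abstract.

Once the server knows $\Phi^*(G)$, two more clients make the federation's own Φ-CPDAG equal to it, by Theorem 3.1. The remaining forest is also cheap to orient.

**Corollary 3.6 (Full identification).** *In the extended model, the optimal number of experiments for a deterministic adaptive strategy to identify $G$ is $\lambda(C)\pm O(1)$. Only the last experiment needs a perfect intervention.*

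### 3.3 Peeling and Tagging

The algorithm has two phases. We describe it for one component $\tau$. It cuts only links inside $\tau$ or between $\mathrm{Pa}(\tau)$ and $\tau$, that is, edges whose head lies in $\tau$. These sets are disjoint for different components, so all components share the same clients.

Put $A=2a+1$. Fix a constant $s_*\ge2$ such that, for $s\ge s_*$, (F6) applies and

$$
(\log s)^a\big(2\lceil\log s\rceil+(\log s)^a\big)\le(\log s)^A\le s/2. \tag{1}
$$

**Peeling.** This phase lasts $m=\min\{r-1,\lambda(C)\}$ rounds, with one client per round. Start with $V_0=\tau$ and $s_0=\omega_\tau$. While $i<m$ and $s_i\ge s_*$, do the following.

1. Color $C[V_i]$ properly with the vertices of $R_{s_i}$. Cut the links inside $V_i$ whose colors are nonadjacent in $R_{s_i}$.
2. Put $b_i=\lceil\log s_i\rceil$. Let $V_{i+1}$ consist of the vertices of $V_i$ with fewer than $2b_i$ incoming directed edges in the new Φ-CPDAG.
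3. Put $s_{i+1}=\lfloor(\log s_i)^A\rfloor$.

A component that stops early waits for the others.

**Lemma 3.7 (Peeling).** *The clique number of $C[V_i]$ is at most $s_i$.*

Peeling does not try to orient all links at the vertices it discards. It only supplies those vertices with many known parents. One further client then uses these parents for all levels at once. This postponement gives $\lambda$ the coefficient one in Theorem 3.5.

**Tagging.** A *tagging* assigns to each $v\in\tau$ a set $T(v)$ of vertices already known to be parents of $v$. Its client cuts the edges $w\to v$ with $w\in T(v)$, and no other edge with head in $\tau$.

**Lemma 3.8 (Tagging).** *After recruiting this client, the server can orient every link $uv$ inside $\tau$ with $T(u)\ne T(v)$.*

**Lemma 3.9 (Last round).** *Suppose peeling ends with $V_\ell$ and $s_\ell$. One more round, with $O\big(1+\log s_\ell/(p_\tau+1)\big)$ clients, lets the server correctly orient a set of links that contains every collider edge inside $\tau$.*

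### 3.4 Randomized Strategies

Random cuts help on a single clique, where randomized perfect interventions still need $\Omega(\log\log d)$ experiments (Hu et al., 2014). They do not help in the worst case.

**Proposition 3.10.**

1. *If $C$ is complete, a randomized strategy that is always correct uses $O(1)$ clients in expectation.*
2. *For every large $d$, there is a CPDAG on $d$ vertices with the following property. Every randomized strategy with at most $\log^*d-7$ clients succeeds with probability at most $e^{-\sqrt d}$ on some DAG of the class.*

## 4 Examples

Take the complete DAG with order $1,2,3,4$. Its CPDAG is undirected, and $\Phi^*$ directs every edge except $1\to2$. The two clients of Theorem 3.1 keep, respectively, the two edges entering $3$ and the three edges entering $4$.

For larger examples, take an undirected clique of size $\omega$ with $p$ common, pairwise nonadjacent parents. Theorem 3.5 gives the following numbers of clients as $\omega\to\infty$. The last column is the result of Hauser and Bühlmann (2014).

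| Parents $p$ | One round | Two rounds | Unlimited rounds | Perfect interventions only |
|---|---|---|---|---|
| $0$ | $\Theta(\log\omega)$ | $\Theta(\log\log\omega)$ | $\log^*\omega\pm O(1)$ | $\lceil\log\omega\rceil$ |
| $\lceil\log\log\omega\rceil$ | $\Theta(\log\omega/\log\log\omega)$ | $O(1)$ | $O(1)$ | $\lceil\log\omega\rceil$ |
| $\lceil\log\omega\rceil$ | $O(1)$ | $O(1)$ | $O(1)$ | $\lceil\log\omega\rceil$ |

Neither adaptivity nor the directed part of the CPDAG affects the classical count. Both matter here.

## 5 Discussion and Conclusion

Allowing an intervention to remove only some of the edges entering a variable changes the cost of causal discovery from logarithmic to iterated-logarithmic. The gain requires only the aggregated Φ-CPDAG. Access to individual client graphs and to perfect interventions saves a fully adaptive deterministic server at most a constant number of clients.

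The results have several limitations. They assume causal sufficiency and exact client CPDAGs, and they make no finite-sample or privacy claim. The constants are not optimized and outweigh $\log^*d$ at practical sizes. Theorem 3.5 assumes that a client is available for every requested cut, including large ones. Its lower bound survives any restriction of the available cuts, but its upper bound need not.

It also matters that cuts are unordered. A server that could request the removal of $uv$ *only if* it points from $u$ to $v$ would learn the whole DAG from one client skeleton. The optimal number of clients when each cut has bounded size remains open.

## A Proofs

### A.1 The finest Φ-CPDAG

**Proof of Theorem 3.1.** Condition 1 is necessary by definition. Condition 2 is necessary by (F2), applied to a client that directs $u\to v$.

Conversely, suppose both conditions hold, and regard $D$ as a DAG on all the vertices. At most one covered edge of $D$ enters each vertex, because the tails of two such edges would be parents of each other. Color the vertices with $1$ and $2$ in topological order:

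- If $v$ has exactly one parent $u$ in $D$, give $v$ the color of $u$.
- If $v$ has several parents and $u\to v$ is covered in $D$, give $v$ the color that $u$ does not have.
- Otherwise choose either color.

Let $H_i$ consist of the edges of $D$ whose head has color $i$. We claim that no edge $u\to v$ of $H_i$ is covered in $H_i$.

If $u$ has the other color, then $u$ has no parents in $H_i$, while $v$ has at least two by the first rule. So the edge is not covered.

If $u$ has color $i$, then $u$ and $v$ have the same parents in $H_i$ as in $D$. Were the edge covered, the second rule would force $u$ to be the only parent of $v$. Then $u$ would have no parent, contrary to condition 2. This proves the claim.

By (F1), $\mathcal C(H_i)=H_i$. The two cuts that leave $H_1$ and $H_2$ therefore direct exactly $D$, using condition 1 for the observational client.

Finally, take the complete DAG with order $1,2,3,4$, and let $D$ contain all edges except $1\to2$. This set satisfies both conditions. A single client would have to keep all of $D$. But then $3\to4$ is covered in its DAG and stays undirected. ∎

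**Proof of Corollary 3.3.** Let $u\to v$ be in $D^*$. If $v$ has another parent, the edge from that parent is in $D^*$. Otherwise $u$ or one of its ancestors has two parents, so an edge of $D^*$ enters $u$. Hence $D^*$ satisfies condition 2.

Suppose $D$ satisfies condition 2 and $D\not\subseteq D^*$. Choose $u\to v$ in $D\setminus D^*$ with $v$ earliest in a topological order. Then $v$ has no other parent, so an edge of $D$ enters $u$. That edge is also outside $D^*$, contradicting the choice of $v$. Thus $D^*$ contains every set satisfying condition 2, including the directed edges of $\mathcal C(G)$. Theorem 3.1 gives the first assertion.

Every cycle in the skeleton of a DAG contains a collider, and all collider edges lie in $D^*$. So the undirected links form a forest, and the colliders can be read from $\Phi^*(G)$.

Conversely, direct all collider edges. Then, whenever $y\to x$ is directed and $xz$ is undirected, direct $x\to z$. This is correct, since otherwise $z\to x$ would be a collider edge. The new edge lies in $D^*$. By the first paragraph and induction along a topological order, the procedure reaches all of $D^*$. ∎

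### A.2 The upper bound

**Proof of Lemma 3.7.** The case $i=0$ is the definition of $s_0$. Assume the claim for $i$, so that the coloring exists by (F4). Let $H$ be the DAG of the client recruited at step $i$, let $Q$ be a clique of $C[V_{i+1}]$, and put $h=(\log s_i)^a$.

The vertices of $Q$ have distinct colors. So the skeleton of $H[Q]$ is isomorphic to an induced subgraph of $R_{s_i}$.

Fix $v\in Q$. Fewer than $2b_i$ edges entering $v$ are directed in $\mathcal C(H)$, since all such edges are directed in the Φ-CPDAG. The remaining parents of $v$ in $H[Q]$ are pairwise adjacent in $H$, since otherwise they would form a v-structure. Together with $v$ they form a clique, so there are at most $h-1$ of them.

Greedy coloring in topological order therefore splits $H[Q]$ into at most $2b_i+h$ independent sets. Each has size at most $h$. By (1), $|Q|\le h(2b_i+h)\le(\log s_i)^A$, and so $|Q|\le s_{i+1}$. ∎

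**Proof of Lemma 3.8.** If $u\in T(v)$ or $v\in T(u)$, the direction is known. Otherwise the client keeps $uv$. By symmetry, assume there is $w\in T(v)\setminus T(u)$. Then $w\ne u$.

If $w$ and $u$ are nonadjacent in $G$, then $v\to u$. Indeed, $u\to v\leftarrow w$ would be a v-structure, whereas $uv$ is undirected in $C$.

Now suppose they are adjacent. If $v\to u$, then $w\to u$ by acyclicity. The client keeps $w\to u$ and cuts $wv$, so $w\to u\leftarrow v$ is a v-structure of its DAG. Consequently $v\to u$ holds in $G$ if and only if it appears in the new Φ-CPDAG. ∎

**Proof of Lemma 3.9.** Write $B=V_\ell$, $s=s_\ell$ and $p=p_\tau$.

*Links not inside $B$.* A vertex $v\in V_i\setminus V_{i+1}$ has at least $2b_i$ known parents. It therefore has at least $\binom{2b_i}{b_i}\ge2^{b_i}\ge s_i$ possible tags of size $b_i$. By Lemma 3.7 and (F4), we can choose these tags greedily so that adjacent vertices of $V_i\setminus V_{i+1}$ get different tags. Only $s_i$ candidates per vertex need to be listed.

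By (1), the positive integers $b_0,\dots,b_{\ell-1}$ are strictly decreasing. So tags from different levels also differ. Give every vertex of $B$ the empty tag. By Lemma 3.8, this one client orients all links of $\tau$ that are not inside $B$.

For the remaining links, fix a proper coloring $c:B\to\{1,\dots,s\}$.

*Links inside $B$, when $p\ge1$.* Encode the colors by distinct $q$-tuples of subsets of $\mathrm{Pa}(\tau)$, where $q=\lceil(\log s)/p\rceil$. This adapts the binary color code of Hauser and Bühlmann (2014). In the $j$th of $q$ clients, tag each $v\in B$ with the $j$th entry of its code, and give the other vertices empty tags. The ends of any link inside $B$ have different tags in some client, so Lemma 3.8 orients the link.

*Links inside $B$, when $p=0$.* Extend $c$ by the color $0$ on $\tau\setminus B$. Choose bipartitions of $\{0,\dots,s\}$ such that, for all distinct $x,y,z$, one of them separates $x$ from both $y$ and $z$. This is a separating system in the sense of Friedman et al. (1969). A uniformly random bipartition serves a given triple with probability $1/4$. The method of conditional expectations therefore finds, in polynomial time, one that serves at least a quarter of the remaining triples. Hence $O(\log(s+1))$ bipartitions suffice.

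For each bipartition, recruit a client that keeps exactly those links of $\tau$ whose colors lie on opposite sides. Let $u\to v\leftarrow w$ be a collider with $u,v\in B$. Since $p=0$, we have $w\in\tau$. Since $uv$ is undirected in $C$, the vertices $u$ and $w$ are adjacent. So $c(u),c(v),c(w)$ are distinct. Some client keeps $uv$ and $wv$ and cuts $uw$, and its v-structure directs $u\to v$.

All these cuts depend only on the outcome of peeling, so they fit in one round. ∎

Both bounds of Theorem 3.5 use an elementary estimate. Write

$$\lambda_\tau=\log^*\omega_\tau-\log^*p_\tau,\qquad z_j(\tau)=\frac{L_j(\omega_\tau)}{p_\tau+1}.$$

The quantity $z_j(\tau)$ is nonincreasing in $j$.

**Lemma A.1.** *Let $j\ge0$ be an integer.*

- *(a) If $j>\lambda_\tau$, then $z_j(\tau)\le1$.*
- *(b) $\lambda_\tau\le j+6+z_j(\tau)/32$.*

*Proof.* We have $\log^*L_j(\omega_\tau)=\max\{0,\log^*\omega_\tau-j\}$. If $j>\lambda_\tau$, this number is either zero or less than $\log^*p_\tau$. So $L_j(\omega_\tau)=1$ or $L_j(\omega_\tau)<p_\tau$, which proves (a).

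For (b), we may assume $g=\lambda_\tau-j\ge1$. Let $t_0=1$ and $t_{i+1}=2^{t_i}\ge2t_i$, so that $\log^*x$ is the least $i$ with $x\le t_i$. With $n=\log^*p_\tau$, we get

$$p_\tau+1\le2t_n,\qquad L_j(\omega_\tau)>t_{n+g-1}\ge2^{g-1}t_n.$$

Hence $z_j(\tau)\ge2^{g-2}\ge32(g-6)$. ∎

**Proof of the upper bound in Theorem 3.5.** Run peeling and then the last round, for a total of at most $m+1\le r$ rounds. Edges between components are already directed in $C$. So, by Lemma 3.9, the server knows a set of correct directions that includes every collider edge. It thus knows exactly which colliders $G$ has, and it computes $\Phi^*(G)$ by Corollary 3.3. Every step takes polynomial time.

To count the clients, fix $M\ge1$ with $A(\log M+1)\le M$. We claim that $\log s_i\le M\,L_{i+1}(\omega_\tau)$. This holds for $i=0$, and inductively

$$
\log s_{i+1}\le A\log\log s_i\le A\big(\log M+L_{i+2}(\omega_\tau)\big)\le M\,L_{i+2}(\omega_\tau).
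$$

Each component ends with $s_\ell<s_*$ or with $\ell=m$. The last round therefore uses $O(\beta_{m+1})$ clients. If $m=r-1$, this is $O(\beta_r)$. If $m=\lambda$, then $\beta_{m+1}=1\le\beta_r$ by Lemma A.1(a). Peeling uses at most $m\le\lambda$ clients. ∎

### A.3 The lower bound

We work in the extended model. A client is specified by a cut $F$ and a vertex set $I$. Its DAG is $G-F$ with the edges entering $I$ also removed, and its *answer* is the CPDAG of that DAG.

Fix a component $\tau$, and write $\omega,p,z_j$ for its parameters. Let $S\subseteq\tau$ be a clique. An *$S$-family* consists of $|S|!$ DAGs with CPDAG $C$ that agree on the other components. They orient $\tau$ along orders that begin with an arbitrary permutation of $S$ and continue in one fixed way.

Such families exist by (F3), because permuting an initial clique creates no v-structure. If $S'\subseteq S$, each order of $S\setminus S'$ gives an $S'$-subfamily. If $|S|\ge3$, the members of an $S$-family do not all have the same $\Phi^*$, since the orders beginning $x,u,v$ and $x,v,u$ have different colliders.

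**Lemma A.2.** *Fix an $S$-family and $k\ge1$ clients.*

*(a) Suppose that*

$$t=\left\lfloor\frac{\log|S|-(p+1)k}{k2^k}\right\rfloor\ge1.$$

*There is a $t$-set $S'\subseteq S$, depending only on $S$ and the clients' specifications, such that the $k$ answers are constant on each $S'$-subfamily.*

*(b) If $|S|-1>2^{(p+2)k}$, then two members of the family have the same $k$ answers and different colliders.*

*Proof.* (a) Label each $v\in S$ by recording, for each client, whether $v\in I$ and which edges from $\mathrm{Pa}(\tau)$ to $v$ are cut. At least $|S|/2^{(p+1)k}$ vertices share a label. Color each pair of them by the set of clients that cut it. By (F5) with $q=2^k$, there is a monochromatic $t$-set $S'$.

It suffices to compare two orders that differ by exchanging consecutive vertices $u,v\in S'$. Their DAGs differ only in the direction of $uv$. Fix a client. If it cuts $uv$, or if $S'\subseteq I$, then its two DAGs coincide.

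Otherwise it keeps every link in $S'$, and $S'\cap I=\varnothing$. It also keeps edges from the same vertices of $\mathrm{Pa}(\tau)$ to $u$ and to $v$. So the edge between $u$ and $v$ is covered in its DAG, and the two answers agree by (F1).

(b) Fix $x\in S$. Extend the label of each other vertex $v\in S$ by recording which clients cut $xv$. Two vertices $u,v$ have the same label. Compare two orders that begin $x,u,v$ and $x,v,u$ and then continue identically. In each client's DAG the edge between $u$ and $v$ is absent or covered, so the answers agree. ∎

**Proof of the lower bound in Theorem 3.5.** Let a correct $r$-round strategy use at most $K$ clients. We first show that

$$
K\ge j-2+z_j/8\quad\text{for some integer }1\le j\le r. \tag{2}
$$

If $\omega\le2$, take $j=1$. So assume $\omega\ge3$, and discard empty rounds. Call round $i$, with $k$ clients, *small* if $k\le z_{\min\{i+1,r\}}/8$.

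An adversary begins with an $S_0$-family, where $S_0$ is a maximum clique of $\tau$. In each small round $i<r$, it applies Lemma A.2(a), passes to an $S_i$-subfamily, and returns that subfamily's common answers. We claim that

$$
|S_i|\ge\max\big\{3,\;2^{L_{i+1}(\omega)/2}\big\}. \tag{3}
$$

This holds for $i=0$. For the inductive step, put $y=L_{i+1}(\omega)$. Smallness gives $1\le k\le(p+1)k\le y/8$. Hence $y\ge8$ and $L_i(\omega)=2^y$. It follows that

$$
\log|S_{i-1}|-(p+1)k\ge2^{y-1}-y/8\ge2^{y-2},
\qquad
k2^k\le2^{2k-1}\le2^{y/4-1}.
$$

Therefore $|S_i|\ge\lfloor2^{3y/4-1}\rfloor\ge2^{y/2}\ge16$, which proves (3). In particular, the strategy cannot stop after fewer than $r$ rounds that are all small.

Suppose $r$ is finite and all $r$ rounds are small. Put $y=L_r(\omega)\ge8$. In round $r$ we have $(p+2)k\le y/4$, while (3) gives

$$|S_{r-1}|-1\ge2^{y/2}-1>2^{y/4}.$$

By Lemma A.2(b), the strategy errs on some DAG.

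So there is a first round $i$ that is not small. On any DAG of the current family, the strategy uses at least $i-1+z_j/8$ clients, where $j=\min\{i+1,r\}$. This proves (2).

Combining (2) with Lemma A.1(b) and $z_j\ge z_r$ gives, for every component,

$$
K\ge\lambda_\tau-8+\tfrac3{32}z_r(\tau). \tag{4}
$$

If $\beta_r=1$, apply (4) to a component that attains $\lambda$, and the bound follows.

If $\beta_r>1$, then $r$ is finite. A component that attains $\beta_r$ has $\lambda_\tau\ge r$ by Lemma A.1(a), so $K\ge r-8+3\beta_r/32$. Lemma A.1(b), applied to a component that attains $\lambda$, gives $r\ge\lambda-6-\beta_r/32$. Together these yield $K\ge\lambda+\beta_r/16-14$. ∎

**Proof of Corollary 3.6.** Identifying $G$ also identifies $\Phi^*(G)$, so the lower bound follows from Theorem 3.5.

For the upper bound, first learn $\Phi^*(G)$. Properly 2-color its undirected forest, and intervene perfectly on one color class $I$. Each link of the forest has exactly one end in $I$. It disappears from the client's skeleton exactly when it points into $I$. ∎

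### A.4 Randomized strategies

**Proof of Proposition 3.10.** *Part 1.* We may assume $d\ge3$. Number the vertices in causal order. Recruit clients in independent pairs, each consisting of a uniformly random cut and its complement.

For $2\le i<d$, one client of each pair keeps $i\to i+1$. In that client, each $w<i$ independently produces the v-structure $w\to i+1\leftarrow i$ with probability $1/4$. After $t\ge1$ pairs, the probability that some $i$ has no such v-structure is at most

$$\sum_{i\ge2}(3/4)^{t(i-1)}\le4(3/4)^t.$$

If every $i$ has one, then $1\to3$ and $2\to3\to\dots\to d$ are directed. Their transitive closure is $D^*$, which contains every edge but $1\to2$.

The server stops when the transitive closure of the directed edges leaves one link undirected. This closure always lies in $D^*$, so the output is correct. The tail bound shows that the expected number of pairs is $O(1)$.

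*Part 2.* Let $s=\lfloor\sqrt{\log d}\rfloor$. Take $n=\lfloor d/s\rfloor$ disjoint cliques of size $s$, leaving the other vertices isolated. Order the cliques independently and uniformly at random. By averaging, it suffices to bound the success probability of a deterministic strategy that recruits $K=\log^*d-7$ clients one at a time.

For large $d$ we have $s\ge\log\log d$, so $K\le\log^*s-5$. Hence $L_{i+1}(s)>16$ for $i\le K$. Define $\sigma_0=s$ and $\sigma_i=\lfloor(\log\sigma_{i-1}-1)/2\rfloor$. The calculation proving (3), with $k=1$ and $p=0$, gives $\sigma_i\ge3$ for $i\le K$.

We reveal extra information to the server. Initially every clique is *live*, with $S_0$ its vertex set. When the $i$th client is named, Lemma A.2(a) gives a set $S_i\subseteq S_{i-1}$ of size $\sigma_i$ in each live clique. The clique stays live if $S_i$ occupies the first $\sigma_i$ positions of its order. In that case we reveal this fact and the order of the other vertices. Otherwise we reveal its whole order.

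By Lemma A.2(a), the revealed information determines every answer so far. Conditional on it, the orders of the sets $S_i$ in the live cliques are independent and uniform. So at step $i$ each live clique survives independently with probability $1/\binom{\sigma_{i-1}}{\sigma_i}$. The final number $Z$ of live cliques is binomial with parameters $n$ and

$$\pi=\prod_{i=1}^K\binom{\sigma_{i-1}}{\sigma_i}^{-1}\ge\frac1{s!}.$$

A correct output identifies the third vertex of every clique. Given the revealed information, this has probability at most $3^{-Z}$. The success probability is therefore at most

$$
\mathbb E\big[3^{-Z}\big]=\big(1-\tfrac23\pi\big)^n\le\exp\!\Big(-\frac{2n}{3\,s!}\Big)\le e^{-\sqrt d}
$$

for large $d$, since $n/s!=d^{1-o(1)}$. ∎
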